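\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\numberwithin{equation}{section}
\def\O{\Omega}
\def\e{\varepsilon}
\def\H{\mathcal{H}}

\begin{document}

\title{\bf Rank one tensor completion over operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\noindent{\bf Abstract.}
We study rank one tensor completion with unitary operators in place of scalars. For tensors of signs this is the problem of perfect quantum strategies in XOR games. We show that, for every order, an operator solution can be found in a solvable group. Consequently an XOR game with any number of players has commuting operator value one if and only if it has entangled value one. For order four we obtain exact finite dimensional solutions and decidability. Finally we show that for random observations of any order the real, complex and operator problems have the same sharp threshold.

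\section{Introduction}

Rank one completion of a tensor with nonzero entries reduces to linear systems for the moduli and for the phases of the factors (e.g., \cite{CL,GL,Kahle}). Singh, Shapiro and Zhang \cite{SSZ} solved the real phase problem by elimination over $GF(2)$, and gave a tensor of signs which can be completed over $\mathbb C$ but not over $\mathbb R$. One may ask how much more can be completed when the factors are allowed not to commute.

This question is known under another name. A partially observed tensor of signs of order $d$ is an XOR game with $d$ players. Real solutions are its perfect classical strategies, complex solutions are perfect strategies using a GHZ state \cite{WHKN}, and operator solutions are perfect commuting operator strategies. For general games the existence of the latter is undecidable \cite{Slofstra}, and does not imply that finite dimensional strategies come close to winning \cite{MIP}. For XOR games with $d=3$, Bene Watts and Helton \cite{WH} proved that an operator solution exists only if a complex one does. This fails for $d=6$ \cite{WHKN}, and the decision problem for $d\ge4$ is listed as open in \cite{HH}. For random games, a linear number of observations is known to exclude operator solutions \cite{WHKN}. Experiments for $d=3$ \cite{WHZ} suggested that the threshold equals the classical one, which was determined by Hughes and Helton \cite{HH}.

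We prove three results. For every order, an operator solution exists only if there are finite dimensional solutions of arbitrarily small error (Theorem \ref{th-solv}). For order four, and for every order under the local uniqueness condition (A) of \cite{SSZ}, there is then an exact finite dimensional solution, and existence is decidable (Theorem \ref{th-fin}). For every order, the operator threshold of random observations equals the real one (Theorem \ref{th-rand}). We do not settle decidability for arbitrary patterns of order $d\ge5$.

\section{Operator completion}
\label{sec-op}

Let $V_1,\dots,V_d$, $d\ge3$, be disjoint finite sets of indices, one for each mode. Let $\O$ be a nonempty finite list of entries $e=(e_1,\dots,e_d)\in V_1\times\dots\times V_d$ in which every index occurs. Repetitions are allowed. Since only phases are at issue, we assume that the observed values satisfy $|Q_e|=1$. A real or complex solution consists of numbers $x_v$ with $x_{e_1}\cdots x_{e_d}=Q_e$, $e\in\O$.

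An {\em operator solution} consists of a unit vector $\psi$ in a Hilbert space $\H$ and unitaries $U_v$, such that unitaries of different modes commute and
\begin{equation}\label{op}
U_{e_1}\cdots U_{e_d}\,\psi=Q_e\,\psi,\quad e\in\O.
\end{equation}
It is {\em finite dimensional} if $\H=\H_1\otimes\dots\otimes\H_d$, $\dim\H<\infty$, and $U_v$ acts on $\H_t$ for $v\in V_t$. If the two sides of \eqref{op} differ by at most $\e$ in norm, we speak of an {\em $\e$-solution}.

For $Q_e=\pm1$, a perfect strategy of the XOR game is an operator solution with self-adjoint $U_v$. This is no restriction. Give each mode an extra copy of $\mathbb C^2$, replace $U_v$ by $\left(\begin{smallmatrix}0&U_v\\U_v^*&0\end{smallmatrix}\right)$, and replace $\psi$ by $2^{-1/2}(|0\dots0\rangle+|1\dots1\rangle)\otimes\psi$. The same applies to $\e$-solutions.

Fix $e^0\in\O$. Dividing the values by $Q_{e^0}$ and replacing $U_v$, $v\in V_t$, by $U_{e^0_t}^{-1}U_v$, we may assume that $Q_{e^0}=1$ and $U_{e^0_t}=I$ for all $t$. Let $F$ be the free group on $\O$ with $e^0$ set to $1$, and $G_t$ the free group on $V_t$ with $e^0_t$ set to $1$. Define homomorphisms by
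\[
\pi_t:F\to G_t,\ \ \pi_t(e)=e_t,\qquad \chi:F\to\mathbb C^*,\ \ \chi(e)=Q_e .
\]
The kernel $N_t$ of $\pi_t$ is the normal closure of $P_t:=\langle ef^{-1}:e_t=f_t\rangle$. For $J\subset[d]$ put
\[
N_J:=\prod_{t\in J}N_t,\qquad N^J:=\bigcap_{t\in J}N_t,\qquad N:=N^{[d]}.
\]
We write $K^{(a)}$ for the derived series and $\gamma_i(K)$ for the lower central series of $K$. Recall that normal subgroups satisfy $[A,B]\subset A\cap B$ and $[A,BC]=[A,B][A,C]$.

Join two entries when they share an index in a mode $t\in J$, and call the resulting classes {\em $J$-components}. Choose a representative $r(e)$ in the $J$-component of each $e$, with $e^0$ representing its own. A change of basis gives the free product
\begin{equation}\label{free}
F=P*F_J,\qquad P:=\langle e\,r(e)^{-1}:e\in\O\rangle,\quad F_J:=\langle r(e):e\in\O\rangle .
\end{equation}
Here $P_t\subset P$ for $t\in J$, and $N_J$ is the normal closure of $P$. Thus $F/N_J\cong F_J$ is free. Moreover $N_J=F$ iff there is only one $J$-component, in which case we call $\O$ {\em $J$-connected}.

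Suppose that an $\e$-solution exists. The map $e\mapsto U_{e_1}\cdots U_{e_d}$ extends to a representation of $F$ which is trivial on $N$. Hence $|\chi(w)-1|\le C_w\e$ for $w\in N$, where $C_w$ depends only on the length of $w$. In the other direction, consider the following condition on normal subgroups $W_t$ of $G_t$.
\begin{itemize}
\item[(W)] If $w\in F$ and $\pi_t(w)\in W_t$ for all $t$, then $\chi(w)=1$.
\end{itemize}
Let $\Gamma_t:=G_t/W_t$, and let $H$ be the image of $F$ in $\Gamma:=\prod_t\Gamma_t$. Condition (W) says that $\chi$ is a character of $H$. The representation of $\Gamma$ induced from $\chi$ contains a unit vector on which $H$ acts by $\chi$, and so gives an operator solution.

One can also let $\Gamma_t$ act on $\ell^2(\Gamma_t)$ by left translations and take
\[
\psi:=|\Phi|^{-1/2}\sum_{h\in\Phi}\overline{\chi(h)}\,\delta_h,\qquad\Phi\subset H\text{ finite}.
\]
The squared error in \eqref{op} is then $|e\Phi\,\triangle\,\Phi|/|\Phi|$. If $\Gamma$ is finite, the choice $\Phi=H$ makes it zero. If $\Gamma$ is solvable, then $H$ is amenable, and a F\o lner set $\Phi$ makes it arbitrarily small. Only finitely many elements of each $\Gamma_t$ are involved, so the translations can be replaced by permutations of finite sets without changing the error. We have the following, where part (i) is the refutation criterion of \cite{WHKN,WH}.

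\begin{proposition}\label{pr-W}
{\rm (i)} An operator solution exists iff $\e$-solutions exist for all $\e>0$, iff $\chi(N)=1$.

{\rm (ii)} Suppose that {\rm (W)} holds. Then there is an operator solution in which mode $t$ acts through $\Gamma_t$. If all $\Gamma_t$ are solvable, there are finite dimensional $\e$-solutions for all $\e>0$. If all $\Gamma_t$ are finite, there is a finite dimensional solution.
\end{proposition}

\subsection{Example}
The following pattern of order six is from \cite{WHKN}:
\[
111111,\quad222222,\quad333333,\quad123123,\quad231312,\quad312231 .
\]
Let the third value be $-1$ and the others $1$. The first three entries use each index of each mode once, and so do the last three. Hence a complex solution would give $-1=1$. Now assign the Pauli matrices $X,Y,Z$ to $1,2,3$. The six tensor products commute. The first three multiply to $-I$, the last three multiply to $I$, and there is no other relation. A joint eigenvector therefore gives an operator solution.

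\section{Solvable solutions}
\label{sec-solv}

In this section we show that condition (W) holds with solvable quotients whenever $\chi(N)=1$. Put $\ell_1:=0$ and $\ell_j:=1+j^2\ell_{j-1}$, so that $\ell_j<(j!)^2$. We prove the following statement by induction on $j$.
\begin{itemize}
\item[(S$_j$)] For every $J\subset[d]$ with $|J|=j$ and every normal subgroup $K$ of $F$,
\[
\bigcap_{t\in J}K^{(\ell_j)}N_t\ \subset\ K\,N^J .
\]
\end{itemize}
It is essential for the induction that $K$ is arbitrary. The case $j=1$ is trivial. Let $j\ge2$, assume (S$_{j-1}$), and write $J=[j]$ and $\ell:=\ell_{j-1}$. Let $w$ belong to the left hand side. In particular $w\in KN_J$.

\medskip\noindent{\bf Step 1: moving $K$ inside $N_J$.}
By \eqref{free}, $N_J$ is the free product of the conjugates $gPg^{-1}$, $g\in F_J$. Let $C:=KN_J\cap F_J$, which is a free group, and let $R$ be a set of representatives of the cosets $Cg$ in $F_J$. Then $KN_J=N_J\rtimes C$, and $C$ permutes the free factors of $N_J$ freely. Hence
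\[
KN_J=P'*C,
\]
where $P'$ is the free product of the groups $rPr^{-1}$, $r\in R$. Each element $c$ of a basis of $C$ is congruent modulo $K$ to some $n_c\in N_J$. Define a homomorphism
\[
\rho:KN_J\to N_J,\qquad\rho|_{P'}=\mathrm{id},\quad\rho(c)=n_c .
\]
It has two properties. First, $\rho(x)\equiv x\pmod K$ for all $x$, because this holds on generators. In particular $\rho(K)\subset M:=K\cap N_J$.

Second, $\rho(N_t)\subset N_t$ for $t\in J$. Indeed, since $F=KN_J\cdot R$, the group $N_t$ is generated by the $KN_J$-conjugates of the groups $rP_tr^{-1}$, $r\in R$. These groups lie in $P'$ and are fixed by $\rho$.

It follows that
\begin{equation}\label{step1}
\rho(w)\in\bigcap_{t\in J}M^{(\ell_j)}N_t,\qquad\rho(w)\equiv w\pmod K .
\end{equation}

\medskip\noindent{\bf Step 2: splitting $M$ between the modes.}
The subgroups $M_t:=M\cap N_t$ are normal in $F$. Since $M\subset N_J$,
\[
[M,M]\subset[M,N_J]=\prod_{t\in J}[M,N_t]\subset M_1\cdots M_j .
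\]
A product of $j$ normal subgroups of derived length at most $a$ has derived length at most $ja$. Applying this with $a=j\ell$, modulo $M_1^{(a)}\cdots M_j^{(a)}$, we obtain
\begin{equation}\label{step2}
M^{(\ell_j)}\subset M_1^{(j\ell)}\cdots M_j^{(j\ell)} .
\end{equation}

\medskip\noindent{\bf Step 3: removing the factors one at a time.}
Let $A$ and $B$ be normal subgroups of $F$, with $A\subset N_i$ for some $i\in J$. We claim that
\begin{equation}\label{step3}
\bigcap_{t\in J}A^{(\ell)}B^{(\ell)}N_t\ \subset\ A\cdot\bigcap_{t\in J}BN_t .
\end{equation}
Let $x$ belong to the left hand side. As $A^{(\ell)}B^{(\ell)}\subset(AB)^{(\ell)}$, we can apply (S$_{j-1}$) to the set $J\setminus\{i\}$ and the subgroup $AB$. This gives $x=abn$ with $a\in A$, $b\in B$ and $n\in N^{J\setminus\{i\}}$. Thus $a^{-1}x\in BN_t$ for $t\in J\setminus\{i\}$. For $t=i$, the inclusion $A\subset N_i$ shows that both $x$ and $a$ lie in $BN_i$. This proves \eqref{step3}.

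Now apply \eqref{step3} successively for $i=1,\dots,j$, with
\[
A=M_i^{((j-i)\ell)},\qquad B=\prod_{i<s\le j}M_s^{((j-i)\ell)} .
\]
Here $A^{(\ell)}B^{(\ell)}$ contains $\prod_{i\le s\le j}M_s^{((j-i+1)\ell)}$. For $i=1$ this product is the right hand side of \eqref{step2}, and for $i>1$ it is the group $B$ of the preceding application. In the last application $B$ is trivial. Starting from \eqref{step1} we get $\rho(w)\in MN^J$, and hence $w\in KN^J$. This proves (S$_j$).

\medskip
Suppose that $\chi(N)=1$, and apply (S$_d$) to $K=[F,F]$. If $\pi_t(w)\in G_t^{(\ell_d+1)}$ for all $t$, then $w\in K^{(\ell_d)}N_t$ for all $t$. Hence $w\in[F,F]N$ and $\chi(w)=1$. So (W) holds with $W_t=G_t^{(\ell_d+1)}$, and Proposition \ref{pr-W} gives our main result.

\begin{theorem}\label{th-solv}
For every order $d$, pattern $\O$ and values $Q_e$ of modulus one, the following are equivalent.
\begin{itemize}
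\item[\rm(a)] There is an operator solution.
\item[\rm(b)] There is an operator solution whose unitaries generate a solvable group of derived length at most $(d!)^2$.
\item[\rm(c)] For every $\e>0$ there is a finite dimensional $\e$-solution.
\end{itemize}
In particular, an XOR game with any number of players has commuting operator value one if and only if it has entangled value one.
\end{theorem}

\section{Finite dimensional solutions}
\label{sec-fin}

In this section the values $Q_e$ are roots of unity, and we look for finite quotients satisfying (W). For $J\subset[d]$ put
\[
L_J:=[F,F]\cap N^{[d]\setminus J},
\]
and write $L_t$, $L_{st}$ for sets of one or two modes. The elements of $L_J$ are killed by $\chi$ and by all $\pi_t$ with $t\notin J$.

We start with a commutator argument familiar from subdirect products (cf.\ \cite{BHMS}). Suppose that $\O$ is $J$-connected for all $J$ of size $p$. If $|I|\le d-p$, choose such a $J$ disjoint from $I$. Then $[N^I,F]=[N^I,N_J]\subset\prod_{t\in J}N^{I\cup\{t\}}$. By induction, $\gamma_i(F)\subset\prod_{|I|=i}N^I$ for $i\le d-p+1$. One more commutation gives
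\begin{equation}\label{nil}
\gamma_{d-p+2}(F)\subset\prod_{|J|=p-1}L_J .
\end{equation}
Now assume that $\chi(N)=1$ and that the following condition holds.
\begin{itemize}
\item[(C)] The pattern is $J$-connected for every set $J$ of three modes.
\end{itemize}

\noindent{\bf Step 1: abelian-by-nilpotent quotients.}
Take
\[
W_t:=\pi_t\Big(L_t\prod_{s\ne t}[L_{st},L_{st}]\Big).
\]
For distinct $r,s,t$ we have
\begin{equation}\label{comm}
[L_{st},L_{rt}]\subset[L_{st},N_s]\subset L_t .
\end{equation}
Hence the image of $\prod_{s\ne t}L_{st}$ in $\Gamma_t$ is an abelian normal subgroup. By \eqref{nil} with $p=3$, the quotient by it is nilpotent.

Let us verify (W). Suppose that for each $t$
\[
\pi_t(w)=\pi_t\Big(l_t\prod_{s\ne t}x_{ts}\Big),\qquad l_t\in L_t,\quad x_{ts}\in[L_{st},L_{st}].
\]
All factors on the right other than $x_{ts}$ lie in $N_s$. Therefore $x_{ts}\equiv w\equiv x_{st}\pmod{N_sN_t}$.

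Put $L:=L_{st}$ and $D:=L\cap N_sN_t$. The group $L/D$ embeds in the free group $F/N_sN_t$, so it is free. Thus the central extension $L/[L,D]$ of $L/D$ splits, and $[L,L]\cap D=[L,D]$. By \eqref{comm},
\[
x_{ts}x_{st}^{-1}\in[L,D]\subset[L,N_s][L,N_t]\subset L_tL_s .
\]
Let $x:=\prod_{s<t}x_{st}$. The last display and \eqref{comm} show that, for each $t$, $\pi_t(wx^{-1})=\pi_t(l'_t)$ with $l'_t\in L_t$. Consequently $wx^{-1}(l'_1\cdots l'_d)^{-1}\in N$, and $\chi(w)=1$.

\medskip\noindent{\bf Step 2: finite quotients.}
We use two classical theorems. Finitely generated abelian-by-nilpotent groups are residually finite \cite{Hall}. Every subgroup of a polycyclic group is closed in the profinite topology \cite{Malcev}.

The kernel $H_1$ of $\chi$ in $H$ has finite index. We claim that it is closed in the profinite topology of $\Gamma$. To show this, replace each $\Gamma_t$ by the projection of $H_1$, which has finite index. Let $A_t$ be an abelian normal subgroup of $\Gamma_t$ with nilpotent quotient, and $A:=\prod_tA_t$. Given $g\notin H_1$, it suffices to find a normal subgroup $A'$ of $\Gamma$, of finite index in $A$, with $g\notin H_1A'$, because $\Gamma/A'$ is polycyclic.

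If $g\notin H_1A$, take $A'=A$. Otherwise we may assume that $g\in A$. Since $\Gamma_t/A_t$ is finitely presented, $A_t$ is a finitely generated module over it. Since $H_1$ projects onto each $\Gamma_t$, the group $A$ is a finitely generated module over the nilpotent group $H_1A/A$. Apply Hall's theorem to $(A/(A\cap H_1))\rtimes(H_1A/A)$. We get a submodule $A_0\supset A\cap H_1$ of finite index in $A$ with $g\notin A_0$. Then $A':=\prod_t(A_0\cap A_t)$ is normal in $\Gamma$, and $H_1A'\cap A\subset A_0$. The claim follows.

The set $H\setminus H_1$ is a finite union of cosets of $H_1$, so it is closed. Hence some product of normal subgroups of finite index in the groups $\Gamma_t$ avoids it. This is (W) with finite quotients, and it gives a finite dimensional solution.

\medskip\noindent{\bf Step 3: removing condition (C) for $d\le4$.}
Finite dimensional solutions on different $[d]$-components combine by tensor products. So let $\O$ be $[d]$-connected. For $d=3$ this is (C). For $d=4$ we use an analogue of dipole cancellation in edge-coloured graphs \cite{FG}.

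Suppose that $\O$ is not $J$-connected for $J=[4]\setminus\{s\}$. Then there are entries $e,f$ in different $J$-components with $e_s=f_s$. Let $E$ be the $J$-component of $f$. Its indices in the modes of $J$ occur nowhere else. Hence we can multiply all values on $E$ by a root of unity without affecting solvability, and assume that $Q_f=Q_e$. Form a new pattern by identifying $f_t$ with $e_t$ for all $t\in J$.

Any solution of the new problem solves the old one. Conversely, given an operator solution of the old problem, make the substitution
\[
U_v\mapsto U_vU_{f_t}^{-1}U_{e_t}\quad\text{for }t\in J\text{ and all }v\in V_t\text{ occurring in }E .
\]
Now $f_t$ and $e_t$ carry the same unitary. Because $e_s=f_s$, the operator of each entry of $E$ has been multiplied on the right by $(U_{f_1}\cdots U_{f_4})^{-1}U_{e_1}\cdots U_{e_4}$, which fixes $\psi$. So the new problem has an operator solution. It has fewer indices, and after finitely many such moves (C) holds.

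\medskip
To decide existence, search in parallel for $w\in N$ with $\chi(w)\ne1$ and for finite quotients satisfying (W). Both kinds of certificate can be checked, and under (C) exactly one of them exists.

Finally, condition (A) of \cite{SSZ} says that the real system
\begin{equation}\label{hom}
x_{e_1}+\dots+x_{e_d}=0,\ \ e\in\O,\qquad x_{e^0_t}=0,\ \ t\in[d],
\end{equation}
has only the zero solution. It implies $\{s,t\}$-connectivity for all $s\ne t$, and hence (C). Otherwise an $\{s,t\}$-component not containing $e^0$ would give a solution equal to $1$ on its indices of mode $s$, to $-1$ on those of mode $t$, and to $0$ elsewhere. We have proved the following.

\begin{theorem}\label{th-fin}
Let the observed values be roots of unity. Suppose that $d\le4$, or that $d$ is arbitrary and {\rm (C)} holds, as it does under condition {\rm (A)}. Then an operator solution exists if and only if a finite dimensional solution exists, and this is decidable.
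\end{theorem}

\section{Random observations}
\label{sec-rand}

From now on $Q_e=\pm1$. We first show that the criterion of \cite{SSZ} for uniqueness over $\mathbb R$ removes any advantage of operators.

Suppose that \eqref{hom} has only the zero solution over $GF(2)$, and that $\chi(N)=1$. As above, $\O$ is $\{s,t\}$-connected for all $s\ne t$. By \eqref{nil} with $p=2$ we have $\gamma_d(G_t)\subset\pi_t(L_t)$. An element $w$ with $\pi_t(w)\in\pi_t(L_t)$ for all $t$ lies in $L_1\cdots L_dN$. So (W) holds with $W_t=\gamma_d(G_t)$, and $\Gamma$ is nilpotent.

The matrix of \eqref{hom} has full column rank modulo $2$. Hence $H[\Gamma,\Gamma]$ has finite odd index $q$ in $\Gamma$. By multilinearity of commutators, the image of $H\cap\gamma_i(\Gamma)$ in $\gamma_i(\Gamma)/\gamma_{i+1}(\Gamma)$ contains all $q^i$-th powers. Thus $H$ itself has finite odd index.

Divide $\Gamma$ by the largest normal subgroup contained in the kernel of $\chi$. The quotient is a finite nilpotent group. Its Sylow $2$-subgroup is a direct factor and lies in the image of $H$. Therefore $\chi$ extends to a homomorphism $\Gamma\to\{\pm1\}$, whose values on the indices form a real solution. This gives the following.

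\begin{proposition}\label{pr-real}
If \eqref{hom} has only the zero solution over $GF(2)$, then an operator solution exists if and only if a real solution exists.
\end{proposition}

Now let each mode have $n$ possible indices, and observe $m$ independent uniform entries with independent uniform signs. We write whp for ``with probability tending to one as $n\to\infty$''. Define $\lambda>0$ and $c_d$ by
\[
\frac{\lambda(e^\lambda-1)}{e^\lambda-1-\lambda}=d,\qquad c_d:=h(\lambda),\qquad h(\mu):=\frac{\mu}{(1-e^{-\mu})^{d-1}} .
\]
For instance $c_3\approx2.7538$. The {\em core} is the largest sublist in which every index that occurs does so at least twice. We use two known facts.
\begin{itemize}
\item If $m/n\to c\in(2,c_d)$, then whp there is a real solution \cite[Theorem 1.2.1]{HH}. Since the signs are uniform, this means that whp the $m$ equations are independent over $GF(2)$.
\item If $m/n\to c>\min h$, and $\mu$ is the larger root of $h(\mu)=c$, then whp the core has $(\mu(1-e^{-\mu})+o(1))n$ entries and $(1-e^{-\mu}(1+\mu)+o(1))n$ indices in each mode (\cite{BWZ}, \cite[Lemma 6.3.1]{HH}).
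\end{itemize}
Given its indices and its length, the core is uniform among the lists in which each of these indices occurs at least twice. So the distribution of its degrees converges, with its mean, to the Poisson$(\mu)$ law conditioned to be at least $2$ (cf.\ \cite{PS}).

Let $X$ have this law for $\mu=\lambda$. Then $\mathbb EX=d$ and $\mathbb EX(X-1)=d\lambda e^\lambda/(e^\lambda-1)$. As the variance is positive, $d-1<\lambda e^\lambda/(e^\lambda-1)$. With $p_2:=\mathbb P(X=2)$ we get
\begin{equation}\label{sub}
\theta:=\frac{2p_2(d-1)}{d}=\frac{(d-1)\lambda}{e^\lambda-1}<\Big(\frac{\lambda/2}{\sinh(\lambda/2)}\Big)^2<1 .
\end{equation}
In particular $h'(\lambda)>0$, so $\lambda$ is the larger root for $c=c_d$.

Let $m/n\to c>c_d$. We show in three steps that whp there is no operator solution.

\medskip\noindent{\bf Step 1: a nearly square core.}
Reveal the first $(c_d-o(1))n$ entries, with $o(1)$ tending to zero slowly enough for both facts to apply. Whp their core has $k=\Theta(n)$ entries and $(1/d+o(1))k$ indices in each mode, and its equations are independent over $GF(2)$. Condition on its degrees.

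\medskip\noindent{\bf Step 2: stopping sets.}
The {\em volume} of a set $S$ of core indices is the sum of their degrees. Call $S$ {\em stopping} if no entry of the core has exactly one index in $S$. Let $S$ have volume $xk$, with $x$ small, of which $x_tk$ is in mode $t$. The entries whose $t$-th index lies in $S$ form independent uniform subsets of sizes $x_tk$.

Suppose instead that each entry joins the $t$-th subset independently with probability $x_t$. Then all sizes are as required with probability at least $(k+1)^{-d}$. Give weight $\xi^{-i}$ to an entry lying in $i\ne1$ subsets, and weight zero if $i=1$. Markov's inequality for the product of the weights gives
\[
\mathbb P(S\text{ is stopping})\le(k+1)^d\,\xi^{xk}\Bigg[\prod_t(1-x_t)\Big(1+\sum_{|T|\ge2}\prod_{t\in T}\frac{x_t}{(1-x_t)\xi}\Big)\Bigg]^k .
\]
Take $\xi^2=(d-1)x/d$ and use $\sum_{s<t}x_sx_t\le(d-1)x^2/(2d)$. The bound becomes
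\[
\Big(\frac{(d-1)x}{d\,\mathrm e}\Big)^{xk/2}\exp\big(O(x^{3/2})k+o(k)\big).
\]
The number of sets of volume $xk$ is at most $z^{-xk}\prod_v(1+z^{\deg v})$ for any $z>0$. For $z^2=x/(2p_2)$ this is at most
\[
\Big(\frac{2\,\mathrm e\,p_2}{x}\Big)^{xk/2}\exp\big(O(x^{3/2})k+o(k)\big).
\]
So the expected number of stopping sets of volume $xk$ is at most $\theta^{xk/2}\exp(O(x^{3/2})k+o(k))$. By \eqref{sub} there is $\alpha>0$ such that whp every stopping set of volume at most $\alpha k$ has volume $o(k)$.

A union of stopping sets is stopping. Adding one set at a time, we see that the union $S_0$ of all stopping sets of volume at most $\alpha k$ has volume $o(k)$. Delete $S_0$ and all entries meeting it. Call the remaining pattern $\O'$ and the remaining index sets $V'_t$. The homogeneous system of $\O'$ over $GF(2)$ has a solution space of dimension $o(n)$.

Every nonempty set $S$ of remaining indices of volume at most $\alpha k/2$ meets some entry of $\O'$ exactly once, since otherwise $S\cup S_0$ would be stopping. The degrees are uniformly integrable. Hence, for some constant $\alpha'>0$, every nonzero solution of the homogeneous system has at least $\alpha'n$ nonzero coordinates.

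\medskip\noindent{\bf Step 3: the remaining entries.}
Call a solution $y$ of this system trivial if it is constant on each mode. Let $b_t$ be the mean of $(-1)^{y_v}$ over $V'_t$. The equation of a uniform entry of $\prod_tV'_t$ fails for $y$ with probability $(1-b_1\cdots b_d)/2$. If this probability is less than $\beta:=\alpha'/(4d)$, then $y$ differs from a trivial solution in at most $d\beta n$ coordinates. By Step 2, $y$ is then trivial.

Whp $\Theta(n)$ of the unrevealed entries fall in $\prod_tV'_t$, and they are independent and uniform there. Add the first half of them to $\O'$. As long as a nontrivial solution exists, each lowers the dimension of the solution space with probability at least $\beta$. So whp only trivial solutions remain, and there is at most one real completion on $\prod_tV'_t$. Each sign in the second half contradicts it with probability $1/2$. Thus whp the enlarged pattern has no real solution. By Proposition \ref{pr-real} it has no operator solution.

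\medskip
Since deleting observations preserves solvability, the first fact above covers every $c<c_d$. We arrive at the following result.

\begin{theorem}\label{th-rand}
Let $d\ge3$ be fixed and $m/n\to c$. If $c<c_d$, then whp there is a real solution. If $c>c_d$, then whp there is no operator solution. Hence the classical and quantum satisfiability thresholds of random XOR games coincide for every number $d\ge3$ of players.
\end{theorem}

\section{Concluding remarks}

For $d=3$ the equivalence of operator and complex solutions \cite{WH} already gives Theorems \ref{th-solv} and \ref{th-fin} for signs, and together with \cite{HH} it readily gives Theorem \ref{th-rand}. The new range is $d\ge4$, where the example of Section \ref{sec-op} shows that this equivalence does not hold in general.

Our decision procedure comes with no bound on its running time. For $d\ge5$ and patterns violating (C), Theorem \ref{th-solv} reduces existence to a membership problem in a product of free solvable groups. We have not shown that this problem is decidable, or that the solvable groups can be replaced by finite ones.

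\end{document}
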